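\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bx}{\bm x}
\newcommand{\bM}{\bm M}
\newcommand{\bI}{\bm I}
\newcommand{\be}{\bm e}
\newcommand{\Dom}{\mathcal D}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Lt}{\widetilde\Lambda}

\title{Hyperbolic Weighted Regression at Every Curvature:\\
Minimax Rates and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

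\begin{document}
\maketitle

\begin{abstract}
Lorentz hyperbolic weighted regression (LHWR) estimates a coefficient field by
weighting observations according to hyperbolic distance. Its existing
pointwise theory covers interior targets and neighbourhoods so small that the
geometry is nearly flat. We remove both restrictions. For locations sampled
from a ball of any radius and for every smoothness $s>1$, we determine the
finite-sample pointwise minimax risk up to constants that do not depend on the
curvature or the target. In natural units, and apart from a parametric term,
the risk is $\log(1+r)$, where $r$ is the Euclidean rate. When the critical
radius is large relative to the curvature radius, we also obtain the exact
constant. It is expressed through two H\"older seminorms of $\log\cosh$ and
depends on the distance from the target to the boundary. For $s=2$, the
boundary risk is three times the interior risk. If the second moment of the
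covariates does not vary with location, nearest-neighbour LHWR attains this
constant for every $s$ and every target. With a suitable neighbour count it
still does so when locations are estimated with errors of smaller order than
the critical radius. Tangent-plane neighbourhoods with the same number of
observations lose an explicit factor at the boundary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A local regression depends on having observations near the target. In a fixed
geographic region, a larger sample eventually supplies them. Hierarchical data
can behave differently. A species in a taxonomy or a peripheral node in a
network may stay far from all of its peers, because new observations open new
branches. Hyperbolic space is used for such data because the volume of a large
ball grows exponentially with its radius \citep{krioukov2010}.

Y\"uzba\c{s}{\i} and K\"u\c{c}\"ukarslan Y\"uzba\c{s}{\i} \citep{lhwr2026}
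introduced Lorentz hyperbolic weighted regression (LHWR) for the
varying-coefficient model \citep{hastie1993}
\begin{equation}
 Y_i=\bx_i^\top\bbeta(Z_i)+\varepsilon_i,\qquad i=1,\ldots,n.
 \label{eq:model}
\end{equation}
Here $\bx_i\in\R^p$, and $Z_i$ lies in the hyperbolic space
$\mathbb H^d_\kappa$ of curvature $\kappa<0$. Their pointwise theorem
states that the kernel-weighted least-squares estimator satisfies
\begin{equation}
 \widehat\bbeta_h(z)-\bbeta(z)=h^2\bm B(z)+O(h^4)+O_p\{(nh^d)^{-1/2}\}
 \label{eq:earlier}
\end{equation}
for an explicit vector $\bm B(z)$. Equation~\eqref{eq:earlier} assumes an
interior target, four derivatives of the coefficient and design fields, and
$h\to0$ at fixed curvature. It gives the Euclidean rate $n^{-2/(d+4)}$, and
exponential volume growth plays no part in it. The regime it omits is easy to
reach. One simulation design in \citep{lhwr2026} places 500 points in a disk
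of radius 10 at curvature $-1$. A ball there needs radius above $3.8$ to
contain one observation on average, and most points are near the boundary.

We replace the rate in Equation~\eqref{eq:earlier} by matching upper and
lower bounds that hold at every curvature and every target, without
smoothness of the design. In the strongly curved regime we find the minimax
risk with its exact constant and show when LHWR attains it.

Kernel and local polynomial smoothing on a fixed manifold with shrinking
bandwidth is well understood
\citep{pelletier2006,bickel2007,cheng2013,bae2026,im2026,lee2026}, and in that
limit our rate reduces to Stone's \citep{stone1980}. Defining a bandwidth
through the local design mass is familiar from work on degenerate designs
\citep{gaiffas2005}. Rawal and Vishwanath \citep{rawal2026} obtain minimax
sample complexities with hyperbolic representations, but for identifying a
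path in a tree. Estimated regressors and distances are treated in Euclidean
settings in \citep{mammen2012,gjorgjevski2024}. Two of our analytic tools have
direct predecessors. Criscitiello and Boumal
\citep[Appendix~H]{criscitiello2023}, using an argument of Petrunin, show that
a function with Lipschitz gradient on hyperbolic space is itself Lipschitz. We
extend this to every order $s>1$ by a different proof. Our bound on exponential
means over spheres follows the idea of Makarov's estimate for Bloch functions
\citep{makarov1985}; see \citep{llorente} for related results without
harmonicity. We know of no earlier result giving the dependence on curvature
or the constants found here.

Section~\ref{sec:classes} describes the smoothness classes and the growth they
allow, and Section~\ref{sec:estimator} defines the estimator and its risk.
Section~\ref{sec:theory} states the main results. Section~\ref{sec:tangent}
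compares Lorentz and tangent neighbourhoods. All proofs are in
Appendices~\ref{app:geometry}--\ref{app:tangent}.

\section{From Curvature to Smoothness Classes}
\label{sec:classes}

\subsection{The sampling domain}

Throughout, $d\geq2$ and $R=(-\kappa)^{-1/2}$. We use the Lorentz model
\[
 \mathbb H^d_\kappa=\{q\in\R^{1+d}:\langle q,q\rangle_L=-R^2,\ q_0>0\},
 \qquad
 \cosh\frac{d_\kappa(z,q)}R=-\frac{\langle z,q\rangle_L}{R^2},
\]
where $\langle z,q\rangle_L=-z_0q_0+\sum_{j\geq1}z_jq_j$. Let $B(z,h)$ be the
closed geodesic ball and $V(h)$ its volume. Locations are sampled from
$\Dom=B(o,D)$, with $D>0$ arbitrary. The sampling intensity and the depth of a
target $z\in\Dom$ are
\[
 \lambda=n/V(D),\qquad T=D-d_\kappa(o,z).
\]

\subsection{How smoothness is measured}

Fix a real number $s>1$ and put $m=\lceil s\rceil-1$. For a $C^m$ function $g$
on $\R$ and a $C^m$ field $\bbeta:\mathbb H^d_\kappa\to\R^p$, define
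\begin{equation}
 [g]_s=\sup_{t\ne t'}\frac{\|g^{(m)}(t)-g^{(m)}(t')\|}{|t-t'|^{s-m}},
 \qquad
 [\bbeta]_s=\sup_\gamma\,[\bbeta\circ\gamma]_s,
 \label{eq:seminorm}
\end{equation}
where $\gamma$ ranges over complete unit-speed geodesics.
Equation~\eqref{eq:seminorm} involves no chart. For integer $s$, a bound on
the operator norm of the $s$th covariant derivative gives the same bound on
$[\bbeta]_s$.

Write $\ell(t)=\log\cosh t$. Two positive finite constants govern the results:
\begin{equation}
 \Lambda_s=[\ell]_s,\qquad
 \Lt_s=\tfrac12\sup_{a\in\R}\,[\ell-\ell(\cdot-a)]_s.
 \label{eq:constants}
\end{equation}
For integer $s$ they equal $\sup|\ell^{(s)}|$ and
$(\sup\ell^{(s)}-\inf\ell^{(s)})/2$. In particular,
\[
 (\Lambda_2,\Lt_2)=(1,\tfrac12),\qquad
 \Lambda_3=\Lt_3=\tfrac4{3\sqrt3},\qquad
 (\Lambda_4,\Lt_4)=(2,\tfrac43).
\]

\begin{proposition}[Growth of smooth fields]
\label{prop:growth}
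Let $\kappa=-1$ and $\epsilon>0$. There are positive constants $C=C(s)$,
$C_\epsilon=C(s,\epsilon)$ and $\xi=\xi(s,\epsilon)$ such that every real
field with $[\beta]_s\leq1$ satisfies, for all $z,q$ and all $r\geq0$,
\begin{align}
 |\beta(q)-\beta(z)|&\leq C\,d_\kappa(z,q),
 \label{eq:lipschitz}\\
 |\beta(q)-\beta(z)|&\leq(1+\epsilon)\,d_\kappa(z,q)/\Lt_s+C_\epsilon,
 \label{eq:two-point}\\
 \E\exp[\xi\{\beta(Q)-\beta(z)\}]&\leq2\exp\{\xi(1+\epsilon)r/\Lambda_s\},
 \label{eq:spherical}
\end{align}
where $Q$ is uniform on the geodesic sphere of radius $r$ about $z$.
\end{proposition}
Equation~\eqref{eq:lipschitz} fails in flat space, where linear functions have
seminorm zero. The other two inequalities identify different long-range
slopes. A field can grow at slope $1/\Lt_s$ along an exceptional geodesic, but
only at slope $1/\Lambda_s$ in most directions.

\section{The Estimator and Its Risk}
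\label{sec:estimator}

Let $\bM(q)=\E(\bx_i\bx_i^\top\mid Z_i=q)$, and fix $A\geq1$.

\begin{assumption}[Sampling model]
\label{ass:model}
The triples $(\bx_i,Z_i,\varepsilon_i)$ in Equation~\eqref{eq:model} are
independent and identically distributed.
\begin{enumerate}
 \item[(a)] $Z_i\in\Dom$ has a volume density $f$ with
 $A^{-1}\leq V(D)f\leq A$ on $\Dom$. Moreover,
 $\bM(Z_i)\succeq A^{-1}\bI$ and $\E(\|\bx_i\|^4\mid Z_i)\leq A$.
 \item[(b)] For given $L>0$ and $\sigma\geq0$, we have $[\bbeta]_s\leq L$,
 $\E(\varepsilon_i\mid\bx_i,Z_i)=0$ and
 $\E(\varepsilon_i^2\|\bx_i\|^2\mid Z_i)\leq A\sigma^2$.
\end{enumerate}
\end{assumption}

Fix $\alpha\in(0,1/2)$ and any design law satisfying (a). Define
\begin{equation}
 \Risk_n(\widehat\bbeta;z)=\inf\Big\{r\geq0:
 \sup\Pr(\|\widehat\bbeta-\bbeta(z)\|>r)\leq\alpha\Big\},
 \qquad
 \Risk_n(z)=\inf_{\widehat\bbeta}\Risk_n(\widehat\bbeta;z).
 \label{eq:risk}
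\end{equation}
The supremum is over fields and error laws satisfying (b), and the last
infimum is over all estimators, including those that use the design law.
Equation~\eqref{eq:risk} is a uniform finite-sample version of an $O_p$
statement.

Let $K$ be a bounded nonnegative kernel that vanishes on $(1,\infty)$ and
satisfies $K(v)\geq c_K(1-v)^\varsigma$ on $[0,1)$ for some $c_K>0$ and
$\varsigma\geq0$. The boxcar and bisquare kernels have $\varsigma=0$ and
$\varsigma=2$. Let $h_k$ be the $k$th smallest of the distances
$d_i=d_\kappa(z,Z_i)$, put $w_i=K(d_i/h_k)$, and set
\begin{equation}
 \widehat\bbeta_k=
 \Big\{\sum_iw_i\bM(Z_i)^{-1}\bx_i\bx_i^\top\Big\}^{-1}
 \sum_iw_i\bM(Z_i)^{-1}\bx_iY_i.
 \label{eq:estimator}
\end{equation}
If $\bM$ is constant, for example when covariates are independent of location,
it cancels. Equation~\eqref{eq:estimator} is then the nearest-neighbour LHWR
estimator of \citep{lhwr2026}. Otherwise it is a reweighted version that needs
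$\bM$ to be known. Any estimator is set to zero when its formula is undefined.

\section{What Holds at Every Curvature}
\label{sec:theory}

Put $\omega(h)=Lh\min(h,R)^{s-1}$. The critical radius $H$ and the critical
count $N$ are defined by
\begin{equation}
 N=\lambda V(H)=1+\sigma^2/\omega(H)^2.
 \label{eq:critical}
\end{equation}
Equation~\eqref{eq:critical} has a unique solution by monotonicity. The
corresponding bandwidth in flat space is
\[
 h_0=\lambda^{-1/d}+\{\sigma^2/(L^2\lambda)\}^{1/(2s+d)}.
\]

\begin{theorem}[Pointwise minimax rate]
\label{thm:rate}
Under Assumption~\ref{ass:model}, for all $n\geq n_0$ and every $z\in\Dom$,
\begin{equation}
 \Risk_n(z)\asymp\omega(H)+\frac\sigma{\sqrt n}
 \asymp LR^s\log\Big\{1+\Big(\frac{h_0}R\Big)^s\Big\}+\frac\sigma{\sqrt n}.
 \label{eq:rate}
\end{equation}
The threshold $n_0$ and the implied constants depend only on
$(d,p,s,A,\alpha)$. The upper bound is attained by a local polynomial
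least-squares fit that uses neither $f$ nor $\bM$.
\end{theorem}
When $h_0\leq R$, the first term in Equation~\eqref{eq:rate} has the Euclidean
order $Lh_0^s$. With all other parameters fixed, $\sigma>0$ and $s=4$, this is
the classical rate $n^{-4/(d+8)}$, which is faster than the rate obtained from
Equation~\eqref{eq:earlier}. When $h_0/R\to\infty$, that term has order
$LR^s\log(h_0/R)$, and the Euclidean formula is too large by an unbounded
factor.

\subsection{Exact constants and adaptive neighbourhoods}

In the limits below, $(d,p,s,A,\alpha,K)$ are fixed. The curvature, domain,
design law, target, $L$ and $\sigma$ may all depend on $n$. We write
$a_n\sim b_n$ when $a_n/b_n\to1$.

\begin{theorem}[Exact minimax risk]
\label{thm:exact}
Under Assumption~\ref{ass:model}, suppose that $H/R\to\infty$ and
$n/N\to\infty$. Then, for every sequence of targets in $\Dom$,
\begin{equation}
 \Risk_n(z)\sim LR^{s-1}\left\{\frac H{\Lambda_s}+\frac{(H-T)_+}{\Lt_s}\right\}.
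 \label{eq:exact}
\end{equation}
Moreover, $\Risk_n(\widehat\bbeta_k;z)\sim\Risk_n(z)$ for every $k\leq n$ with
\begin{equation}
 (k/N)(R/H)^\varsigma\to\infty,\qquad\log(k/N)=o(H/R).
 \label{eq:k-range}
\end{equation}
\end{theorem}
Equation~\eqref{eq:exact} adds two costs. The first is the cost of averaging
over a ball of radius $H$. The second is the cost of moving from the target to
the nearest point at which such a ball fits inside the domain. For $s=2,3,4$,
the ratio of the boundary risk to the interior risk tends to $3$, $2$ and
$5/2$. A target drawn from the design has $T=O_p(R)$, so the boundary value is
the typical one.

The range in Equation~\eqref{eq:k-range} does not involve the target, so one
neighbour count serves the whole domain. The fit is locally constant for every
$s$. In this regime neither higher-order fitting nor a boundary correction can
improve even the leading constant.

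\subsection{When the locations are estimated}

\begin{assumption}[Estimated representation]
\label{ass:estimated}
The points $(z,Z_1,\ldots,Z_n)$ are observed through estimates
$(\widehat z,\widehat Z_1,\ldots,\widehat Z_n)$. After a common isometry, each
estimate is within distance $\delta$ of the true point, for a known
$\delta\in[0,D]$. Given $(Z_i)_{i\leq n}$, the estimates and this isometry are
independent of $(\bx_i,\varepsilon_i)_{i\leq n}$.
\end{assumption}
The location errors may be biased and dependent. Let $\Risk_n^\delta$ be the
minimax risk based on these observations, with the supremum in
Equation~\eqref{eq:risk} extended over all $z\in\Dom$ and all such first
stages.

\begin{theorem}[Estimated representations]
\label{thm:estimated}
Let Assumptions~\ref{ass:model} and~\ref{ass:estimated} hold.
\begin{enumerate}
 \item[(i)] For $n\geq n_0$, with constants as in Theorem~\ref{thm:rate},
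 \[
  \Risk_n^\delta\asymp\omega(H)+\sigma n^{-1/2}+LR^{s-1}\delta.
 \]
 \item[(ii)] In the setting of Theorem~\ref{thm:exact}, let $\bM$ be constant
 and let $k\leq n$ satisfy
 \begin{equation}
  (k/N)(R/H)^\varsigma e^{-4(d-1)\delta/R}\to\infty,
  \qquad\log(k/N)=o(H/R).
  \label{eq:k-estimated}
 \end{equation}
 Then LHWR computed from the estimated distances has risk at most
 $\{1+o(1)\}\Risk_n(z)$ at $z$, uniformly over first stages.
\end{enumerate}
\end{theorem}
If $\delta=o(H)$, the count
$k=\lceil N(H/R)^{\varsigma+1}e^{4(d-1)\delta/R}\rceil$ satisfies
Equation~\eqref{eq:k-estimated}. It is therefore admissible whenever it does
not exceed $n$. Location errors of many curvature radii can thus leave the
exact constant unchanged.

\section{Choosing Between Lorentz and Tangent Neighbourhoods}
\label{sec:tangent}

Hyperbolic network models take $D/R$ proportional to $\log n$, and a standard
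choice is $d=2$ with $D/R\sim2\log n$ \citep{krioukov2010}. In this scaling we
can compare LHWR with the Tangent-E method of \citep{lhwr2026}. With reference
point $o$, that method ranks neighbours by $\|\log_oZ_i-\log_oz\|$, where
$\log_o$ is the Riemannian logarithm.

\begin{corollary}[Network scaling]
\label{cor:network}
Under Assumption~\ref{ass:model}, fix $D,L,\sigma$ and $\theta>1/(d-1)$, and
let $R=D/(\theta\log n)$.
\begin{enumerate}
 \item[(i)] Equation~\eqref{eq:exact} holds with
 $H\to D[1-1/\{\theta(d-1)\}]$, so $\Risk_n(z)$ has order $(\log n)^{1-s}$.
 The count $k=\lceil\exp\sqrt{\log n}\rceil$ gives
 $\Risk_n(\widehat\bbeta_k;z)\sim\Risk_n(z)$, whatever $s,L,\sigma$ and the
 targets are.
 \item[(ii)] Let $T=0$. If an estimator $\widehat\bbeta$ uses only the
 responses of the $k=n^{o(1)}$ nearest observations in tangent distance, then
 \begin{equation}
  \liminf_{n\to\infty}\frac{\Risk_n(\widehat\bbeta;z)}{\Risk_n(z)}
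  \geq\frac{\theta-1/d}{\theta-1/(d-1)}>1.
  \label{eq:tangent}
 \end{equation}
\end{enumerate}
\end{corollary}
The factor in Equation~\eqref{eq:tangent} is $3/2$ for $d=\theta=2$, and it
diverges as $\theta$ decreases to $1/(d-1)$. It compares worst cases, so it is
compatible with the good performance of Tangent-E on the broad surfaces
simulated in \citep{lhwr2026}.

\section{Discussion}
\label{sec:discussion}

The ratio $H/R$ determines which theory is relevant. When it is small,
curvature does not affect the rate, and additional smoothness is exploited by
polynomial fitting. When it is large, Proposition~\ref{prop:growth} turns
every smoothness bound into a bound on long-range slope. The error is then
dominated by bias, and an average over geodesic neighbours is optimal to first
order.

The results have several limits. Our conditions on the density and the field
are global, whereas those behind Equation~\eqref{eq:earlier} are local. This
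reflects the fact that neighbourhoods need not shrink. For bounded $H/R$ we
determine the risk only up to constants, and we do not replace the normal
limits of \citep{lhwr2026}. The estimator attaining the exact constant needs
$\bM$ to be constant or known. Finally, Assumption~\ref{ass:estimated} excludes
embeddings learned from the regression covariates or responses.

\section{Conclusion}

Negative curvature replaces the Euclidean pointwise rate by its logarithm once
the critical radius exceeds the curvature radius. In that regime the minimax
risk has an explicit constant at every depth in the domain. For covariates with
constant second moment, nearest-neighbour LHWR attains it.

\appendix
\numberwithin{equation}{section}

\section{Geometric Preliminaries}
\label{app:geometry}

In all proofs we divide distances by $R$ and responses by $LR^s$. This
replaces $\lambda$ by $\lambda R^d$ and $\sigma$ by $\sigma/(LR^s)$, and it
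leaves $N$ unchanged. We may therefore take $R=L=1$. Unless stated otherwise,
$c$ and $C$ are positive constants depending only on $(d,p,s,A,\alpha)$ and,
where it is used, on $K$. Since $V(h)$ is proportional to
$\int_0^h\sinh^{d-1}t\,dt$,
\begin{equation}
 V(h)\asymp h^d\ \ (h\leq6),\qquad
 V(h)\asymp e^{(d-1)h}\ \ (h\geq1),\qquad
 V(ah)\geq a^dV(h)\ \ (a\geq1).
 \label{eq:volume}
\end{equation}

Any point can be moved to the origin $(1,0,\ldots,0)$ by an isometry. Up to a
shift in time, every unit-speed geodesic has the form
\begin{equation}
 \gamma(t)=(\cosh a\cosh t,\ \sinh a\cosh t\,e+\sinh t\,e'),
 \label{eq:geodesic}
\end{equation}
where $a\geq0$ and $e,e'\in\R^d$ are orthonormal. Its distance $r(t)$ from the
origin satisfies
\begin{equation}
 \ell\{r(t)\}=\ell(a)+\ell(t).
 \label{eq:pythagoras}
\end{equation}
All derivatives of $\ell$ of positive order are bounded, because they are
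polynomials in $\tanh$.

Let $\Delta_\eta g=g(\cdot+\eta)-g$. A \emph{test functional} is a map
\[
 \mu(g)=\pm\frac{\Delta_\eta^mg(t)-\Delta_\eta^mg(t')}{\eta^m|t-t'|^{s-m}},
 \qquad\eta>0,\quad t\ne t'.
\]
We regard $\mu$ as a finitely supported signed measure of total mass zero. The
quantity $\eta^{-m}\Delta_\eta^mg(t)$ is the mean of
$g^{(m)}(t+\eta\sum_jv_j)$ over $v\in[0,1]^m$. Hence $|\mu(g)|\leq[g]_s$, and
letting $\eta\to0$ gives
\begin{equation}
 [g]_s=\sup_\mu\mu(g)\qquad\text{for real }g\in C^m(\R).
 \label{eq:duality}
\end{equation}

\begin{lemma}[Position along an axis]
\label{lem:axis}
The field $\tau(q)=\frac12\log\{(q_0+q_1)/(q_0-q_1)\}$ satisfies
$[\tau]_s=\Lt_s$ in every dimension $d\geq2$. Its derivatives of orders
$1,\ldots,m+1$ along unit-speed geodesics are uniformly bounded.
\end{lemma}

\begin{proof}
Along a geodesic, $q_0\pm q_1$ are positive solutions of $y''=y$ on $\R$. Up to
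an additive constant, the logarithm of such a solution is a translate of
$\ell$ or equals $\pm t$. This bounds the derivatives. Letting $a\to\infty$ in
Equation~\eqref{eq:constants} shows that $\Lambda_s/2\leq\Lt_s$, so
$[\tau\circ\gamma]_s\leq\Lt_s$ in every case. Conversely, on the geodesic
$(\cosh a\cosh t,\sinh t,\sinh a\cosh t,0,\ldots,0)$ with $a>0$, we have
$q_0\pm q_1=\sinh a\cosh(t\pm t_0)$, where $\sinh t_0=1/\sinh a$. Every
$t_0>0$ occurs, which proves equality.
\end{proof}

For $0<u\leq D$, let $z_u$ be the point of the segment from $z$ to $o$ at
distance $(u-T)_+$ from $z$. Put $r_z(u)=u+(u-T)_+$.

\begin{lemma}[Neighbourhoods near the boundary]
\label{lem:balls}
For $0<u\leq D$,
\[
 B(z_u,u)\subset B\{z,r_z(u)\}\cap\Dom\subset B(z_u,u+\log4).
\]
\end{lemma}

\begin{proof}
The case $u\leq T$ is immediate. Otherwise put $a=u-T=d_\kappa(z,z_u)$ and
$b=D-u=d_\kappa(o,z_u)$. The middle set is $B(z,a+u)\cap B(o,b+u)$, so the
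first inclusion is the triangle inequality. In Lorentz coordinates,
$z_u=\{(\sinh a)o+(\sinh b)z\}/\sinh(a+b)$. For $q$ in the middle set it
follows that
\[
 \cosh d_\kappa(z_u,q)\leq e^{-b}\cosh(b+u)+e^{-a}\cosh(a+u)\leq2e^u,
\]
and hence $d_\kappa(z_u,q)\leq u+\log4$.
\end{proof}

\section{Proof of the Growth Inequalities}
\label{app:growth}

\begin{proof}[Proof of Equation~\eqref{eq:lipschitz}]
It suffices to bound the derivative at $z$ in each direction. By restricting
to a totally geodesic plane, we may take $d=2$ and place $z$ at the origin.
Let $P=P_1+\cdots+P_m$ be the Taylor polynomial of
$\beta\circ\exp_z-\beta(z)$, with $P_j$ homogeneous of degree $j$, and put
$P_0=0$. Taylor's theorem on radial geodesics gives
\begin{equation}
 |\beta(q)-\beta(z)-P(\log_zq)|\leq d_\kappa(z,q)^s.
 \label{eq:taylor}
\end{equation}
On polynomials of degree at most $m$ without constant term, define the seminorm
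\[
 \|P\|_*=\sup|\Delta_\eta^{m+1}(P\circ\log_z\circ\gamma)(t)|.
\]
The supremum is over $0<\eta\leq1$, $|t|\leq1$ and the geodesics in
Equation~\eqref{eq:geodesic} with $a\leq1$. Since
$|\Delta_\eta^{m+1}(\beta\circ\gamma)|\leq\eta^s$,
Equation~\eqref{eq:taylor} implies $\|P\|_*\leq C(s)$. The space is finite
dimensional, so this bounds $P_1$ once we show that $\|\cdot\|_*$ is a norm.

Suppose that $\|P\|_*=0$ and that $P$ has degree $j\geq1$. For each of these
geodesics, $G=P\circ\log_z\circ\gamma$ is real analytic and $G^{(m+1)}$
vanishes on $[-1,1]$. Thus $G$ is a polynomial. Put
$e_\pm=(\sinh a\,e\pm e')/\cosh a$. As $t\to\pm\infty$, the vector
$\log_z\gamma(t)$ equals $\{|t|+\ell(a)\}e_\pm$ up to an exponentially small
error. Therefore
\[
 G(t)=P_j(e_\pm)|t|^j+\{j\ell(a)P_j(e_\pm)+P_{j-1}(e_\pm)\}|t|^{j-1}
 +o(|t|^{j-1}).
\]
The coefficient of $t^j$ must be the same at both ends, so
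$P_j(e_+)=P_j(-e_-)$. Any two sufficiently close unit vectors can be written
as $e_+$ and $-e_-$. Hence $P_j$ equals a constant $c_0\ne0$ on the unit
circle, and $j$ is even. Comparing the coefficients of $t^{j-1}$ now gives
\[
 2jc_0\ell(a)=-P_{j-1}(e_+)-P_{j-1}(e_-).
\]
Replacing $(e,e')$ by $(-e,-e')$ changes the sign of the right side only. For
$a>0$ this forces $c_0=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Equation~\eqref{eq:two-point}]
Work in a totally geodesic plane through $z$ and $q$, with coordinates
\[
 (\tau,\rho)\mapsto(\cosh\rho\cosh\tau,\ \cosh\rho\sinh\tau,\ \sinh\rho).
\]
The first coordinate is the field of Lemma~\ref{lem:axis}. We may assume that
$z=(0,0)$ and $q=(a,0)$, where $a=d_\kappa(z,q)$. The maps
$(\tau,\rho)\mapsto(v\pm\tau,\rho)$ are isometries. Consequently
\begin{align*}
 G(\tau,\rho)&=\frac12\int_0^a\{\beta(v+\tau,\rho)-\beta(v-\tau,\rho)\}\,dv\\
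 &=\frac12\int_{-\tau}^{\tau}\{\beta(a+v,\rho)-\beta(v,\rho)\}\,dv
\end{align*}
satisfies $[G]_s\leq a$. By the second expression and
Equation~\eqref{eq:lipschitz},
\[
 |G(\tau,\rho)-\tau\{\beta(q)-\beta(z)\}|\leq C|\tau|(|\tau|+|\rho|).
\]
Lemma~\ref{lem:axis} and Equation~\eqref{eq:duality} provide a geodesic
$\gamma$ and a test functional $\mu$, depending only on $s$ and $\epsilon$,
with $\mu(\tau\circ\gamma)\geq\Lt_s/(1+\epsilon)$. Applying $\mu$ to
$G\circ\gamma$ gives
$|\beta(q)-\beta(z)|\,\Lt_s/(1+\epsilon)\leq a+C(s,\epsilon)$.
\end{proof}

\begin{proof}[Proof of Equation~\eqref{eq:spherical}]
Place $z$ at the origin, and fix a test functional with
$\mu(\ell)>\Lambda_s/(1+\epsilon)$. Constants in this proof depend only on $s$
and $\mu$. For $0<\xi\leq1$, put $F=\exp[\xi\{\beta-\beta(z)\}]$. For $y\geq0$,
let $\phi(y)$ be the mean of $F$ over the sphere about $z$ whose radius $r$
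satisfies $\ell(r)=y$. Then $\phi$ is continuous and $\phi(0)=1$.

For every geodesic and every $t$ in the support of $\mu$,
Equation~\eqref{eq:lipschitz} gives
\[
 F(\gamma(t))=F(\gamma(0))
 \big[1+\xi\{\beta(\gamma(t))-\beta(\gamma(0))\}+O(\xi^2)\big].
\]
Since $\mu$ has mass zero and $\mu(\beta\circ\gamma)\leq1$, we obtain
$\mu(F\circ\gamma)\leq(\xi+C\xi^2)F(\gamma(0))$. Take $\gamma$ as in
Equation~\eqref{eq:geodesic} with $\ell(a)=y$, and average over a uniformly
distributed orthonormal pair $(e,e')$. Each $\gamma(t)$ is then uniform on its
sphere, so Equation~\eqref{eq:pythagoras} yields
\begin{equation}
 \int\phi\{y+\ell(t)\}\,\mu(dt)\leq(\xi+C\xi^2)\phi(y).
 \label{eq:delay}
\end{equation}
Again because $\mu$ has mass zero, the left side is the derivative of
\[
 \Psi(y)=\int\Big\{\int_y^{y+\ell(t)}\phi(v)\,dv\Big\}\mu(dt).
\]
We have $\ell(r)\leq r\leq\ell(r)+\log2$, so the radii corresponding to $y$
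and $y+v$ differ by at most $v+\log2$. Equation~\eqref{eq:lipschitz} therefore
gives $\phi(y+v)=\phi(y)\{1+O(\xi)\}$ for bounded $v\geq0$, uniformly in $y$.
Hence $\Psi(y)=\phi(y)\{\mu(\ell)+O(\xi)\}$. For small enough $\xi$, the
function $\Psi$ is positive, $\phi(y)\leq2\Psi(y)/\Psi(0)$, and
Equation~\eqref{eq:delay} gives
\[
 \frac{\Psi'(y)}{\Psi(y)}\leq\frac{\xi+C\xi^2}{\mu(\ell)-C\xi}
 \leq\frac{\xi(1+\epsilon)}{\Lambda_s}.
\]
Integrating over $[0,\ell(r)]$ and using $\ell(r)\leq r$ completes the proof.
\end{proof}

Equations~\eqref{eq:lipschitz}, \eqref{eq:two-point} and~\eqref{eq:taylor}
also hold for vector fields. To see this, apply them to $\bm a^\top\bbeta$ for
each unit vector $\bm a$.

\section{Least Favourable Fields}
\label{app:lower}

We use the standard two-point method \citep[Chapter~2]{tsybakov2009}. Suppose
two admissible models have target values $2r$ apart and sample laws at total
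variation distance less than $1-2\alpha$. Then the risk is at least $r$.
Indeed, the events that an estimator lies within $r'<r$ of the two values are
disjoint, and they cannot both have probability at least $1-\alpha$ under
their respective laws. Let $\be_1$ be the first basis vector of $\R^p$.

\begin{lemma}[Undetectable fields]
\label{lem:testing}
For each $C_0$ there is $\eta_0=\eta_0(C_0,A,\alpha)>0$ with the following
property. Suppose a real field satisfies $[g]_s\leq1$ and
$|g|\leq C_0\omega(H)$ on $\Dom$, and that $S=\{q\in\Dom:g(q)\ne0\}$ has
volume at most $\eta_0V(H)$. Then $\Risk_n(z)\geq|g(z)|$.
\end{lemma}

\begin{proof}
Take $\bbeta=\pm g\be_1$ with independent $N(0,\sigma^2)$ errors. Both models
are admissible. The two samples can be coupled to agree unless some $Z_i$ lies
in $S$, an event of probability at most $A\eta_0N$. This suffices when
$N\leq2$. When $N>2$, we have $\sigma>0$, and the Kullback--Leibler divergence
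is
\[
 \frac{2n}{\sigma^2}\E\{g(Z_1)^2(\be_1^\top\bx_1)^2\}
 \leq2A^2C_0^2\eta_0\frac{N\omega(H)^2}{\sigma^2}
 =2A^2C_0^2\eta_0\frac N{N-1}\leq4A^2C_0^2\eta_0.
\]
Pinsker's inequality completes the proof.
\end{proof}

The next lemma realizes both slopes of Proposition~\ref{prop:growth} in a
single field.

\begin{lemma}[Extremal field]
\label{lem:extremal}
For every $\epsilon>0$ there is $J=J(s,\epsilon)\geq1$ such that, for all
$z\in\Dom$ and $2J\leq u\leq D$, some smooth real field $g$ has the following
properties. It satisfies $[g]_s\leq1$, vanishes on
$\Dom\setminus B(z_u,u+\log4)$, obeys $|g|\leq Cu$ on $\Dom$, and has
\[
 (1+\epsilon)g(z)\geq\frac{u-2J}{\Lambda_s}+\frac{(u-T)_+-J}{\Lt_s}.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ that vanishes on $(-\infty,0]$, with $0\leq\chi'\leq1$ and
$\chi'=1$ on $[1,\infty)$. Put
\[
 \chi_J(v)=J\chi(v/J),\qquad\psi(v)=\chi_J(u-v)-\chi_J(2J-v).
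\]
Then $v-J\leq\chi_J(v)\leq v_+$ and $0\leq\psi\leq u$. Also $\psi=u-2J$ on
$(-\infty,J]$ and $\psi=0$ on $[u,\infty)$. Both functions have first
derivative bounded by one in absolute value, and derivatives of orders
$2,\ldots,m+1$ bounded by $C/J$.

Place $z_u$ at the origin. If $u\leq T$, set $y(q)=q_0$ and
$g_0=\psi(\log y)/\Lambda_s$. If $u>T$, put $z$ on the positive $q_1$ axis, so
that $\tau(z)=u-T$ and $o=(\cosh b,-\sinh b,0,\ldots,0)$ with $b=D-u$. In this
case set
\[
 y(q)=-q_1,\qquad
 g_0=\frac{\psi(\log y)}{\Lambda_s}+\frac{\chi_J(\tau)}{\Lt_s},
\]
where $\psi(\log y)$ is extended smoothly by the value $u-2J$ for $y\leq0$. We
take $g=g_0/(1+\epsilon)$, which satisfies the stated bound at $z$.

\emph{Support and size.} If $g_0(q)\ne0$, then $y(q)<e^u$. In the first case
this says $q_0<e^u$. In the second, $q\in\Dom$ means
$q_0\cosh b+q_1\sinh b\leq\cosh D$, so
$q_0\leq\cosh D/\cosh b+e^u\leq2e^u$. In both cases
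$d_\kappa(z_u,q)\leq u+\log4$. Since $|\tau(q)|\leq d_\kappa(z_u,q)$, we also
get $|g_0|\leq Cu$ on $\Dom$.

\emph{Smoothness.} It remains to show that $[g_0]_s\leq1+\epsilon$ for large
$J$. Fix a geodesic and a time interval $I$ of length $J^{1/3}$, and write
$[\cdot]_{s,I}$ for the seminorm restricted to $I$. Along the geodesic,
$y''=y$ and $|y'|\leq(1+y^2)^{1/2}$. For $y=q_0$ the inequality follows from
Equation~\eqref{eq:geodesic}. For $y=-q_1$ it holds because
$\operatorname{arsinh}q_1$ is the signed distance from the hyperplane $q_1=0$.

Suppose first that $y\geq e^J$ somewhere on $I$. For large $J$ we then have
$y\geq e^{J/2}$ throughout $I$, and the term $\chi_J(\tau)$, if present,
vanishes there. Put $v=\log y$. The quantity $y^2-y'^2$ is constant. If it is
nonnegative, then up to an additive constant $v$ is a translate of $\ell$ or
equals $\pm t$. If it is negative, $\zeta=v'$ satisfies
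$1<\zeta^2\leq1+e^{-J}$ and $\zeta'=1-\zeta^2$ on $I$. Each $v^{(j)}$ with
$2\leq j\leq m+1$ is then $1-\zeta^2$ times a fixed polynomial in $\zeta$, and
so is $O(e^{-J})$. In either event, for large $J$, we have
$[v]_{s,I}\leq\Lambda_s$, and the derivatives of $v$ of orders $1,\ldots,m+1$
are bounded by $C$ on $I$.

Suppose instead that $y<e^J$ throughout $I$. Then $\psi(\log y)$ is constant
on $I$, and Lemma~\ref{lem:axis} gives the same bounds for $v=\tau$, with
$\Lt_s$ in place of $\Lambda_s$.

Thus, on $I$, the function $g_0\circ\gamma$ is either constant or equal to a
constant plus $(\varphi\circ v)/\Lambda$. Here $(\varphi,\Lambda)$ is
$(\psi,\Lambda_s)$ or $(\chi_J,\Lt_s)$, and $[v]_{s,I}\leq\Lambda$. For a fixed
$t_0\in I$, the chain rule gives
\[
 (\varphi\circ v)^{(m+1)}(t)=\varphi'(v(t_0))\,v^{(m+1)}(t)+O(|I|/J),
 \qquad t\in I.
\]
Integrating, we find $[g_0\circ\gamma]_{s,I}\leq1+C|I|^2/J=1+CJ^{-1/3}$. The
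same representation shows that $|(g_0\circ\gamma)^{(m)}|\leq C$ everywhere.
Pairs with $|t-t'|>J^{1/3}$ therefore have H\"older quotient at most
$CJ^{-(s-m)/3}$. Both bounds are at most $1+\epsilon$ for large $J$.
\end{proof}

\section{Proofs of the Minimax Rates}
\label{app:rates}

In the upper bounds here and in Appendix~\ref{app:exact}, the estimators are
invariant under isometries, so we use the aligned estimated locations. Let
$\mathcal G$ be generated by these and the true locations. Given $\mathcal G$,
the pairs $(\bx_i,\varepsilon_i)$ are independent, and each has its
conditional law given $Z_i$. Known locations are the case $\delta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:rate} and
Theorem~\ref{thm:estimated}(i)]
\emph{The two forms of the rate.} Equation~\eqref{eq:critical} can be written
as
\[
 1=\frac{1/\lambda}{V(H)}+\frac{\sigma^2/\lambda}{V(H)\omega(H)^2}.
\]
Both terms are at most one, and one of them is at least $1/2$. Hence $h_0$
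lies between half the minimum and the sum of the two numbers $V(H)^{1/d}$ and
$\{V(H)\omega(H)^2\}^{1/(2s+d)}$. By Equation~\eqref{eq:volume},
$h_0\asymp H$ when $H\leq1$, and $ce^{cH}\leq h_0\leq Ce^{CH}$ when $H\geq1$.
In both cases $\log(1+h_0^s)\asymp\omega(H)$.

\emph{Lower bounds.} Fix a smooth $\psi_0:\R\to[0,1]$ with $\psi_0(0)=1$ and
support in $[-1,1]$. Put
$g_h(q)=\omega(h)\psi_0[\ell\{d_\kappa(z,q)\}/\ell(h)]$. By
Equation~\eqref{eq:pythagoras}, the argument of $\psi_0$ along a geodesic is
$v(t)=\{\ell(a)+\ell(t)\}/\ell(h)$, and $|t|\leq h$ on the support. Let
$1\leq j\leq m+1$. If $h\leq1$, then $|v^{(j)}|\leq Ch^{-j}$ there, so
$|(g_h\circ\gamma)^{(j)}|\leq Ch^{s-j}$. If $h\geq1$, then
$|v^{(j)}|\leq C/h$, so $|(g_h\circ\gamma)^{(j)}|\leq C$. The inequality
\[
 [G]_s\leq(2\|G^{(m)}\|_\infty)^{m+1-s}\|G^{(m+1)}\|_\infty^{s-m}
\]
now gives $[g_h]_s\leq C$ for all $h$, and we may take $C\geq1$. Let $h=\eta H$
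for a small constant $\eta$. Then $V(h)\leq\eta^dV(H)$ and
$\omega(h)\geq\eta^s\omega(H)$. Lemma~\ref{lem:testing}, applied to $g_h/C$,
shows that $\Risk_n(z)\geq c\,\omega(H)$.

The constant fields $\pm\eta\sigma n^{-1/2}\be_1$ with Gaussian errors have
Kullback--Leibler divergence at most $2A\eta^2$. Hence
$\Risk_n(z)\geq c\sigma n^{-1/2}$. Both bounds apply to $\Risk_n^\delta$,
because exact locations form an admissible first stage. For the remaining
term, place $o$ at the origin and take $\bbeta=\tau\be_1/\Lt_s$,
$\widehat Z_i=Z_i$ and $\widehat z=o$. The two targets on the $q_1$ axis with
$\tau=\pm\delta$ give the same observations, so
$\Risk_n^\delta\geq\delta/\Lt_s$.

\emph{The estimator.} Let $C_1,C_2\geq1$ be constants to be chosen, and put
\[
 u=\min(C_1H,D),\qquad\nu=\lambda V(u)\geq\min(C_1^dN,n),\qquad
 I=\{i:d_\kappa(\widehat z,\widehat Z_i)\leq2u+2\delta\}.
\]
By Lemma~\ref{lem:balls}, $I$ contains $I_0=\{i:Z_i\in B(z_u,u)\}$, and
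$\E|I_0|\asymp\nu$. Use polynomial degree $m$ if $C_2\delta\leq u\leq1$, and
degree zero otherwise. Let $\Phi_i$ be the vector of monomials up to that
degree in orthonormal coordinates of
$\bm v_i=u^{-1}\log_{\widehat z}\widehat Z_i$. Then $\|\Phi_i\|\leq C$ for
$i\in I$. Regress $Y_i$ on $\Phi_i\otimes\bx_i$ over $i\in I$ by least squares,
and let $\widehat\bbeta$ be the block belonging to the constant monomial. It
does not depend on the choice of coordinates.

\emph{The Gram matrix.} We claim that, for large $C_2$, with probability at
least $1-C/\nu$,
\begin{equation}
 |I|\geq c\nu,\qquad|I|^{-1}\sum_{i\in I}\Phi_i\Phi_i^\top\succeq c\bI,
 \label{eq:gram}
\end{equation}
where $c$ and $C$ do not depend on $C_1$ or $C_2$. For degree zero this
follows from Chebyshev's inequality for $|I_0|$.

For degree $m$, let $\Phi_i^0$ be the monomials in
$\bm v_i^0=u^{-1}\log_zZ_i$. Since $\exp_z$ is Lipschitz on bounded sets,
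$u^{-1}\log_zB(z_u,u)$ contains a Euclidean ball of radius $c$ inside
$\{\|\bm v\|\leq2\}$. On this ball, $\bm v_i^0$ has density at least $c\nu/n$.
By compactness, the integral of a squared polynomial of degree at most $m$
over any such ball is at least $c$ times the squared norm of its coefficients.
Thus $\sum_{I_0}\Phi_i^0\Phi_i^{0\top}$ has mean at least $c\nu\bI$, and its
entries have variance at most $C\nu$. Every $i\in I$ has $Z_i\in B(z,6u)$, and
the expected number of locations in that ball is at most $C\nu$. Chebyshev's
inequality gives $\sum_{I_0}\Phi_i^0\Phi_i^{0\top}\succeq c\nu\bI$ and
$c\nu\leq|I|\leq C\nu$ with probability at least $1-C/\nu$. Identify the
tangent spaces at $z$ and $\widehat z$ by parallel transport. The logarithm is
smooth in both arguments, so
$\|\bm v_i-\bm v_i^0\|\leq C\delta/u\leq C/C_2$ for $i\in I_0$. Replacing
$\Phi_i^0$ by $\Phi_i$ changes the sum by at most $C\nu/C_2$. This proves
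Equation~\eqref{eq:gram}.

Given $\mathcal G$, the regression Gram matrix divided by $|I|$ has mean
$|I|^{-1}\sum_I\Phi_i\Phi_i^\top\otimes\bM(Z_i)$, and its entries have variance
at most $C/|I|$. By Equation~\eqref{eq:gram}, it is therefore at least $c\bI$
with probability $1-C/\nu$. Choose $C_1$ and $n_0$ so that the total failure
probability so far is at most $\alpha/2$.

\emph{The error.} Let $\bm P$ be the Taylor polynomial of the chosen degree of
$\bm v\mapsto\bbeta\{\exp_{\widehat z}(u\bm v)\}$ at zero.
Equations~\eqref{eq:lipschitz} and~\eqref{eq:taylor} give
\[
 \|\bbeta(Z_i)-\bm P(\bm v_i)\|\leq C\{\omega(u)+\delta\}\quad(i\in I),
 \qquad\|\bm P(0)-\bbeta(z)\|\leq C\delta.
\]
For degree zero, this uses the fact that either $\omega(u)=u$ or
$u<C_2\delta$. Least squares reproduces $\bm P$, so on the preceding event
\[
 \|\widehat\bbeta-\bbeta(z)\|\leq C\delta
 +\frac{C\{\omega(u)+\delta\}}{|I|}\sum_{i\in I}\|\bx_i\|^2
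 +\frac C{|I|}\Big\|\sum_{i\in I}(\Phi_i\otimes\bx_i)\varepsilon_i\Big\|.
\]
When $|I|\geq c\nu$, the right side has conditional mean at most
$C\{\omega(u)+\delta+\sigma\nu^{-1/2}\}$ given $\mathcal G$. Finally,
$\omega(u)\leq C_1^s\omega(H)$, and
$\sigma\nu^{-1/2}\leq\omega(H)+\sigma n^{-1/2}$ by
Equation~\eqref{eq:critical}. Markov's inequality at level $\alpha/2$ proves
the upper bounds.
\end{proof}

\section{Proofs of the Exact Constants}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact} and
Theorem~\ref{thm:estimated}(ii)]
Write $\mathcal E=H/\Lambda_s+(H-T)_+/\Lt_s$, so that $\mathcal E\asymp H$.
For large $n$ we have $\omega(H)=H$, and $H\leq D$ because $N\leq n$.

\emph{Lower bound.} Apply Lemma~\ref{lem:extremal} with $u=H-\sqrt H$. Since
$V(u+\log4)/V(H)\to0$, Lemma~\ref{lem:testing} gives
$(1+\epsilon)\Risk_n(z)\geq\mathcal E-o(H)$ for every $\epsilon>0$.

For the upper bound, let $k\leq n$ satisfy Equation~\eqref{eq:k-estimated},
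which reduces to Equation~\eqref{eq:k-range} when $\delta=0$. It implies
$\delta=o(H)$. For $\delta=0$ and the boxcar kernel, the count
$k=\min(n,\lceil NH\rceil)$ qualifies. It therefore suffices to prove
$\|\widehat\bbeta_k-\bbeta(z)\|\leq\mathcal E+o_p(H)$ when the weights are
computed from the estimated distances. All probability bounds below are
uniform over fields, error laws and first stages.

\emph{Location and mass of the weights.} Define $u_k$ by $\lambda V(u_k)=k$.
Then $u_k\leq D$, and $u_k=H+o(H)$ by Equation~\eqref{eq:volume}. For
$1\leq u\leq D$, Lemma~\ref{lem:balls} shows that the number of indices with
$d_i\leq r_z(u)$ is binomial with mean of order $ke^{(d-1)(u-u_k)}$. For $u=D$
this number equals $n$. Hence, for a large constant $C_3$, with probability
tending to one,
\[
 r_z(u_k-C_3)\leq h_k\leq r_z\{\min(u_k+C_3,D)\}\leq3H.
\]
Each estimated distance $\widehat d_i$ is within $2\delta$ of $d_i$, so the
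estimated radius $\widehat h_k$ is within $2\delta$ of $h_k$. Put
\[
 u_+=\min(u_k+C_3+4\delta,D),\qquad u_-=u_k-C_3-4\delta-1,\qquad z'=z_{u_+}.
\]
These quantities are deterministic, and $u_\pm=H+o(H)$. The function $r_z$ has
slope at least one. If $w_i>0$, then $d_i\leq h_k+4\delta$, and hence
$d_i\leq r_z(u_+)$. Lemma~\ref{lem:balls} then gives
\begin{equation}
 w_i>0\quad\Longrightarrow\quad Z_i\in B':=B(z',u_++\log4).
 \label{eq:support}
\end{equation}
If $d_i\leq r_z(u_-)$, then $\widehat d_i\leq\widehat h_k-1$, so
$w_i\geq cH^{-\varsigma}$. The number of such indices has mean of order
$ke^{-4(d-1)\delta}$, which diverges. Thus, with probability tending to one,
\begin{equation}
 W:=\sum_iw_i\geq W_0:=ckH^{-\varsigma}e^{-4(d-1)\delta},
 \qquad\text{where }W_0/N\to\infty.
 \label{eq:mass}
\end{equation}
We work on the $\mathcal G$-measurable event where
Equations~\eqref{eq:support} and~\eqref{eq:mass} hold.

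\emph{Reduction to a weighted mean.} Put $\pi_i=w_i/W$,
$\bm U_i=\bM(Z_i)^{-1}\bx_i\bx_i^\top$ and $\bm b_i=\bbeta(Z_i)-\bbeta(z)$.
Then $\sum_i\pi_i^2\leq C/W_0$ and $\E(\bm U_i\mid\mathcal G)=\bI$. By
Equation~\eqref{eq:lipschitz}, $\|\bm b_i\|\leq CH$ whenever $\pi_i>0$.
Conditional independence and the moment bounds give
$\sum_i\pi_i\bm U_i=\bI+o_p(1)$. When this matrix is invertible,
\begin{multline*}
 \widehat\bbeta_k-\bbeta(z)=\Big(\sum_i\pi_i\bm U_i\Big)^{-1}\\
 \times\Big\{\sum_i\pi_i\bm b_i+\sum_i\pi_i(\bm U_i-\bI)\bm b_i
 +\sum_i\pi_i\bM(Z_i)^{-1}\bx_i\varepsilon_i\Big\}.
\end{multline*}
The last two sums are conditionally centred. Their conditional second moments
are at most $C(H^2+\sigma^2)/W_0=CH^2N/W_0=o(H^2)$. Consequently
\begin{equation}
 \widehat\bbeta_k-\bbeta(z)=\{\bbeta(z')-\bbeta(z)\}+\bar{\bm b}+o_p(H),
 \qquad\bar{\bm b}=\sum_i\pi_i\{\bbeta(Z_i)-\bbeta(z')\}.
 \label{eq:decomposition}
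\end{equation}

\emph{The two slopes.} Fix $\epsilon>0$. Since $d_\kappa(z,z')=(u_+-T)_+$,
Equation~\eqref{eq:two-point} gives
\[
 \|\bbeta(z')-\bbeta(z)\|\leq(1+\epsilon)(H-T)_+/\Lt_s+o(H).
\]
Let $\xi$ be as in Proposition~\ref{prop:growth}, and let $\bm a\in\R^p$ be a
unit vector. Jensen's inequality and Equations~\eqref{eq:support}
and~\eqref{eq:mass} imply
\[
 \exp(\xi\bm a^\top\bar{\bm b})\leq\frac CN\sum_i\mathbf1(Z_i\in B')
 \exp[\xi\bm a^\top\{\bbeta(Z_i)-\bbeta(z')\}].
\]
The right side does not involve the weights. We bound its expectation by using
$nf\leq A\lambda$ and applying Equation~\eqref{eq:spherical} on each sphere
about $z'$. The result is at most
\[
 C\,\frac{V(u_++\log4)}{V(H)}
 \exp\Big\{\frac{\xi(1+\epsilon)(u_++\log4)}{\Lambda_s}\Big\}
 =\exp\Big\{\frac{\xi(1+\epsilon)H}{\Lambda_s}+o(H)\Big\}.
\]
By Markov's inequality, $\bm a^\top\bar{\bm b}\leq(1+2\epsilon)H/\Lambda_s$
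with probability tending to one. A union bound over a sufficiently fine finite
net of the unit sphere gives
$\|\bar{\bm b}\|\leq(1+3\epsilon)H/\Lambda_s$ with probability tending to one.
Since $\epsilon$ is arbitrary, Equation~\eqref{eq:decomposition} yields the
required bound.
\end{proof}

\section{Proof of the Tangent Comparison}
\label{app:tangent}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
After rescaling, $D=\theta\log n$, $\sigma=O\{(\log n)^s\}$ and
$\lambda\asymp n^{1-\theta(d-1)}\to0$. Since $V(H)\geq1/\lambda$, we have
$H\to\infty$, and then $1\leq N\leq1+\sigma^2$. It follows that
\[
 H=\{\theta-1/(d-1)\}\log n+O(\log\log n).
\]
Theorem~\ref{thm:exact} applies, and $k=\lceil\exp\sqrt{\log n}\rceil$
satisfies Equation~\eqref{eq:k-range}. This proves (i).

For (ii), describe $q\in\Dom$ by its distance $r$ from $o$ and the angle
$\varphi\in[0,\pi]$ at $o$ between $q$ and $z$. Its tangent distance from $z$
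lies between $D-r$ and $D-r+D\varphi$. Fix a small $\epsilon>0$, and put
\[
 \eta=n^{-(1-\epsilon)/d},\qquad b=\frac{1+2\epsilon}d\log n,\qquad u=D-b.
\]
Then $u\to\infty$, because $\theta>1/d$. The set
$\{D-r\leq\eta/2,\ \varphi\leq\eta/(2D)\}$ has expected count at least
$cn\eta^dD^{1-d}=cn^\epsilon D^{1-d}$, which is of larger order than $k$. With
probability tending to one, the $k$ tangent neighbours therefore all lie in the
shell $\{D-r\leq\eta\}$.

Let $g$ be the field of Lemma~\ref{lem:extremal} for this $u$, and note that
$d_\kappa(o,z_u)=b$. If $q$ lies in the shell and $g(q)\ne0$, the hyperbolic
law of cosines gives
\[
 \sinh b\,\sinh r\,(1-\cos\varphi)\leq\cosh d_\kappa(z_u,q)\leq4e^u.
\]
Hence $\varphi\leq Ce^{-b}$. The expected number of locations in the shell with
$g\ne0$ is thus at most
$Cn\eta e^{-(d-1)b}=Cn^{-\epsilon(2d-3)/d}$, which tends to zero. With
probability tending to one, the responses used by the estimator are the same
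under $\bbeta=g\be_1$ and $\bbeta=-g\be_1$. The two-point argument gives
\[
 \Risk_n(\widehat\bbeta;z)\geq g(z)\geq
 \frac{\theta-(1+2\epsilon)/d-o(1)}{1+\epsilon}
 \Big(\frac1{\Lambda_s}+\frac1{\Lt_s}\Big)\log n.
\]
Dividing by Equation~\eqref{eq:exact} with $T=0$ and letting $\epsilon\to0$
proves Equation~\eqref{eq:tangent}.
\end{proof}

\end{document}
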